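# Oracle estimates for the proximal method in $l_0$-regularization of elliptic inverse problems with wavelets and curvelets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal method (iterative hard thresholding) for pure $l_0$-regularization on the torus. The method runs in the negative Sobolev space in which the problem is well posed, with Meyer wavelets or a redundant curvelet frame transported to that space. The threshold is at least a fixed multiple of the noise level. Suppose first that the forward operator is linear and injective, and that its normal operator is an elliptic pseudodifferential operator. Then every stationary point, and every iterate after logarithmically many steps, satisfies the error bound of ideal thresholding in all stronger Sobolev norms. No incoherence or bound on the condition number is required. Well-posedness, convergence and rates follow, including the Candès–Donoho exponent for Radon inversion of functions with edges. For nonlinear operators satisfying a tame estimate, we prove the same bound locally, using decreasing thresholds. For a semilinear inverse source problem in dimension at most three, we prove it for small thresholds without a good initial guess.

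**Keywords** Proximal method · $l_0$-regularization · Iterative hard thresholding · Curvelets · Nonlinear inverse problems

## 1 Introduction

Let $H$ be a real separable Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ be a Parseval frame of $H$. Thus $Tu=(\langle u,\varphi_\lambda\rangle)_\lambda$ satisfies $T^*T=I$. The hard thresholding operator $P_\tau$ keeps the entries of a sequence that have modulus larger than $\tau$ and sets those of smaller modulus to zero. An entry of modulus $\tau$ may be treated in either way.

We want to recover $u^\dagger$ from an approximation $y^\delta$ of $y=K(u^\dagger)$ in a Hilbert space $Y$, where $\|y^\delta-y\|_Y\le\delta$. With $F(u)=\frac12\|K(u)-y^\delta\|_Y^2$, the proximal method is

$$v^{k+1}\in P_\tau T\Big(u^k-\frac1s\nabla F(u^k)\Big),\qquad u^{k+1}=T^*v^{k+1},\qquad \tau=\sqrt{2\alpha/s}. \tag{1}$$

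Its fixed points are called *stationary points*. The associated functional is

$$\Theta(v)=F(T^*v)+\frac s2\|v-TT^*v\|_2^2+\alpha\|v\|_0, \tag{2}$$

where $\|v\|_0$ counts the nonzero entries. For an orthonormal basis the middle term vanishes, and (2) is the Tikhonov functional with the pure $l_0$-penalty.

The iteration was analysed by Blumensath and Davies [1], and the middle term of (2) appears in the frame algorithms of Cai, Chan and Shen [2]. Muoi and Hiep [19] treated orthonormal bases and coercive $F$, and obtained convergence of a subsequence to a stationary point. They applied the method to an elliptic inverse source problem. They left open whether the regularized problem is well posed, whether and how fast its solutions approach $u^\dagger$, how to choose $\alpha$, and when to stop.

There are two obstacles. First, the penalty does not control the size of $u$. Minimizers need not exist [17], and Wang et al. [22, 23] add a convex penalty to restore stability. Second, the method only finds stationary points. Despite the wording of [19, Theorem 3.1], these need not be minimizers. For $F(u)=\frac12(u-1)^2$ on $\mathbb R$, $s=4$ and $\alpha=1/4$, the origin is stationary although $\Theta(0)>\Theta(1)$.

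The closest known error bounds are of three kinds. Thresholding in an operator-adapted decomposition attains or nearly attains minimax rates, as shown by Donoho [8] and by Candès and Donoho [4]; see also [10] and the adaptive Galerkin method of [7]. For convex sparsity penalties there are rates for global minimizers [13, 20]. For hard thresholding there are bounds under coherence conditions [11], and bounds in a norm in which the problem is well conditioned on sparse vectors [6, 16].

Bounds of the last kind do not give regularization. Suppose that $K$ smooths by $\nu$ derivatives, so that it is well conditioned on $H=H^{-\nu}$. One wrong coefficient of size $\tau$ at frequency $2^j$ is harmless in $H$, but it costs $2^{\nu j}\tau$ in $L^2$. We must therefore control the scales at which wrong coefficients occur.

Write $|\lambda|=j$ if $\varphi_\lambda$ has frequency about $2^j$, and put $v^\dagger=Tu^\dagger$. We say that $v$, or $u=T^*v$, satisfies the *oracle estimates* with constants $C,m,\varepsilon>0$ if

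$$\#\{\lambda: v_\lambda\ne0,\ |\lambda|\ge J\}\le C\,\#\{\lambda:|v^\dagger_\lambda|>\varepsilon\tau,\ |\lambda|\ge J-m\} \tag{3}$$

for all integers $J\ge0$, and

$$\big\|2^{\beta|\lambda|}(v_\lambda-v^\dagger_\lambda)\big\|_p\le C\,2^{\beta m}\big\|2^{\beta|\lambda|}\min(|v^\dagger_\lambda|,\tau)\big\|_p \tag{4}$$

for all $\beta\ge0$ and $1\le p\le\infty$. For our frames, (4) implies

$$\|u-u^\dagger\|_{H^t}^2\le C_t\sum_\lambda4^{(t+\nu)|\lambda|}\min(|v^\dagger_\lambda|,\tau)^2\qquad(t\ge-\nu). \tag{5}$$

The right side is the error of an oracle that observes each coefficient with error $\tau$ and knows which ones to discard.

Our main results, for $\tau$ at least a fixed multiple of the noise level, are as follows.

- For injective linear $K$ with elliptic pseudodifferential $K^*K$, all stationary points satisfy the oracle estimates. So do all iterates after $O(\log(1/\tau))$ steps if the frame has the standard scaling of Section 2 (Theorems 4.1 and 4.2).
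- For these operators, pure $l_0$-regularization is well posed and convergent. For wavelets, the condition $\delta\lesssim\sqrt\alpha$ is sharp up to a constant (Theorem 4.3).
- The oracle estimates hold locally for nonlinear operators satisfying a tame estimate, with decreasing thresholds (Theorem 5.1). For small $\tau$ they hold globally for a semilinear source problem in dimension at most three (Theorem 6.1).

To our knowledge, such bounds were not known for stationary points of (2), and the exponent of [4] had not been proved for iterative thresholding in a redundant frame. We work on the torus. Bounded domains are covered when the coefficient is smooth and the source is supported in the interior. Taking gradients in $H^{-\nu}$ is a known form of preconditioning [9], and we make no claim about the iteration with $L^2$-gradients.

Section 2 introduces the frames. Section 3 contains the main argument. Sections 4 and 5 treat linear and nonlinear problems, and Section 6 gives applications.

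## 2 Frames and local matrices

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $(\cdot,\cdot)$ be the $L^2$ pairing. Let $E^t$ be the Fourier multiplier with symbol $(1+|\xi|^2)^{t/2}$, and put $\|f\|_{H^t}=\|E^tf\|_{L^2}$.

Pseudodifferential operators are classical, with smooth symbols. We use the following standard facts [14]. Elliptic operators have parametrices. The inverse of an invertible elliptic operator is pseudodifferential. An operator of order zero that is Fredholm on $L^2$ is elliptic.

We consider two real Parseval frames of $L^2(\mathbb T^d)$. In both, $\lambda=(i,x)$ consists of a channel $i$ and a position $x\in A_i^{-1}\mathbb Z^d/\mathbb Z^d$. A channel has a level $j=|\lambda|\ge0$, an integer matrix $A_i$ and a window $\chi_i$. The Fourier coefficients of the frame elements are

$$\widehat\psi_\lambda(k)=|\det A_i|^{-1/2}\chi_i(k)\,e^{-2\pi\mathrm i k\cdot x}.$$

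*Wavelets.* We take the periodized orthonormal Meyer basis [18]. Here $A_i=2^jI$, and each level has at most $2^d$ channels.

*Curvelets* ($d=2$). We take the usual smooth even curvelet windows with $\sum_i\chi_i^2=1$, see [3, 5]. A level $j\ge1$ has about $2^{j/2}$ equally spaced unit directions $\omega_i$. The window $\chi_i$ is supported where $|\xi|\asymp2^j$ and the angle between $\xi$ and $\pm\omega_i$ is $O(2^{-j/2})$. Level $0$ has one window, supported in a disc, and an arbitrary direction.

If $\omega_i=(\omega^1,\omega^2)$ with $|\omega^2|\le|\omega^1|$, let $A_i$ have the rows $C_0(2^j,\lfloor2^j\omega^2/\omega^1\rfloor)$ and $C_0(0,2^{\lceil j/2\rceil})$. Otherwise exchange the coordinates. For a large fixed integer $C_0$ we have $\operatorname{supp}\chi_i\subset A_i^{T}(-\frac12,\frac12)^2$, and orthogonality of characters gives the Parseval identity. Moreover,

$$|A_iz|\asymp2^j|\omega_i\cdot z|+2^{j/2}|z|.$$

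Both frames have the following property.

**(F)** On $\operatorname{supp}\chi_i$ we have $1+|\xi|\asymp2^j$. The functions $\chi_i(A_i^T\,\cdot)$ are supported in a fixed ball and have uniformly bounded derivatives of each order. Level $j$ has $O(2^{dj})$ indices.

Put $Wf=((f,\psi_\lambda))_\lambda$. The Parseval identity and the frequency supports give

$$\|W^*c\|_{H^t}\le C_t\|2^{t|\lambda|}c\|_2,\qquad\|2^{t|\lambda|}Wf\|_2\le C_t\|f\|_{H^t}. \tag{6}$$

Consequently, for $\kappa>d/2$,

$$\|Wf\|_1\le C\|f\|_{H^\kappa},\qquad\|W^*c\|_{H^{-\kappa}}\le C\|c\|_\infty. \tag{7}$$

Fix $\nu>0$ and let $H=H^{-\nu}$. The *standard scaling* is $\varphi_\lambda=E^\nu\psi_\lambda$. For wavelets we also allow the *diagonal scaling* $\varphi_\lambda=2^{\nu|\lambda|}\psi_\lambda$, with the equivalent scalar product on $H$ that makes these functions orthonormal. The penalty in (2) then counts coefficients in an orthonormal basis of $L^2$, as in the source problem of [19]. In both scalings, (5) follows from (4) and (6).

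For $\lambda=(i,x)$ and $\mu=(i',x')$ put

$$\rho(\lambda,\mu)=\big||\lambda|-|\mu|\big|+2^{|\lambda|/2}\angle(\omega_i,\omega_{i'})+\min_{h\in\mathbb Z^d}|A_i(x-x'+h)|.$$

The angle is taken between lines, and it is omitted for wavelets. For an integer $R\ge1$, we call $\lambda,\mu$ *$R$-neighbours* if $\rho(\lambda,\mu)\le R$ or $\rho(\mu,\lambda)\le R$.

**Definition 2.1** For a matrix $B$ indexed by $\Lambda$, let $\|B\|_\infty$ be the supremum of its absolute row sums, and let $\|B\|_2$ be its norm on $\ell^2$. Let $B_R$ retain only the entries between $R$-neighbours. We call $B$ *local* if $\|B\|_\infty<\infty$ and $\|B-B_R\|_\infty\to0$ as $R\to\infty$.

A matrix whose absolute row sums are finite and tend to zero as $|\lambda|\to\infty$ is local, because every level is finite.

Balls in the neighbour graph grow exponentially. The next lemma shows that only polynomially many of the indices reached lie near the coarsest level allowed.

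**Lemma 2.1** *Let $J\ge0$ and $l\ge1$. Consider the paths of $l$ steps between $R$-neighbours that start at a given index and stay at levels $\ge J$. They have at most $C_Rl^{d+3}$ different endpoints of level less than $J+R$.*

*Proof* For wavelets, the position moves by at most $lR2^{-J}$. This leaves at most $C_Rl^d$ endpoints.

For curvelets, each step turns the direction by at most $R2^{-J/2}$. So there are at most $C_Rl$ final channels $i'$. Each step moves the position by a vector $z$ with $|z|\le C_R2^{-J/2}$ and $|\omega\cdot z|\le C_R2^{-J}$, where $\omega$ is the direction at one end of the step. Since $\angle(\omega,\omega_{i'})\le lR2^{-J/2}$, we get $|\omega_{i'}\cdot z|\le C_Rl2^{-J}$. Hence the total displacement $Z$ satisfies $|A_{i'}Z|\le C_Rl^2$. This leaves at most $C_Rl^4$ positions in each final channel. $\square$

The next lemma is a form of the known almost diagonality of pseudodifferential operators, compare [3].

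**Lemma 2.2** *If $Q$ is a pseudodifferential operator of order $r=r_1+r_2$, then the matrix $2^{-r_1|\lambda|-r_2|\mu|}(Q\psi_\mu,\psi_\lambda)$ is local. Its row sums are bounded by a constant times finitely many seminorms of the symbol.*

*Proof* Expand the symbol in a Fourier series in the space variable. This gives $Q=\sum_ne^{2\pi\mathrm in\cdot x}q_n(D)$, where

$$|\partial^\gamma q_n(\xi)|\le C_{\gamma,l}(1+|n|)^{-l}(1+|\xi|)^{r-|\gamma|}\quad\text{for all }\gamma,l.$$

Fix a row $\lambda=(i,x)$ of level $j$.

Suppose that $|n|\le2^{j/2}$. The function $q_n(\xi-n)\chi_{i'}(\xi-n)\overline{\chi_i(\xi)}$ is nonzero for boundedly many channels $i'$. For these channels, the first two terms of $\rho$ are bounded and $|A_{i'}z|\asymp|A_iz|$. After the substitution $\xi=A_i^T\xi'$, the function has support in a fixed ball and derivatives of size $O(2^{rj}(1+|n|)^{-l})$. By Poisson summation, the $n$th term contributes at most

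$$C_l(1+|n|)^{-l}\sum_{h\in\mathbb Z^d}\big(1+|A_i(x-x'+h)|\big)^{-l} \tag{8}$$

to the entry in column $(i',x')$. The sum of (8) over $n,i',x'$ is bounded. Its part outside the $R$-neighbours tends to zero uniformly in $\lambda$.

Suppose that $|n|>2^{j/2}$. Only columns with $2^{|\mu|}\le C|n|^2$ contribute. There are $O(|n|^{2d})$ of them, and each weighted entry is $O(|n|^{-l})$ for every $l$. These terms therefore have total row sum $O(2^{-j})$ and form a local matrix. Only finitely many seminorms were used. $\square$

**Lemma 2.3** *Let $\mathcal B=Q+S$, where $Q$ is pseudodifferential of order zero and $S:H^{-\kappa}\to L^2$ is bounded for some $\kappa>d/2$. Then $B=W\mathcal BW^*$ is local. For every $\theta>\|\mathcal B\|_{L^2\to L^2}$ there is $C_1$ such that*

$$\|B^k\|_\infty\le C_1\theta^k\qquad(k\ge0). \tag{9}$$

*Proof* Take $d/2<\kappa'<\kappa$. By (7), row $\lambda$ of $WSW^*$ has absolute sum at most $C\|S^*\psi_\lambda\|_{H^{\kappa'}}$. This tends to zero, because $S^*:L^2\to H^{\kappa'}$ is compact and $\psi_\lambda\rightharpoonup0$. Together with Lemma 2.2, this proves locality.

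Let $z\in\mathbb C$ with $|z|>\|\mathcal B\|$. Then $z-\mathcal B$ is invertible, so $z-Q$ is Fredholm and has a parametrix $Q'$. We have $(z-\mathcal B)Q'=I+S'$ with $S':H^{-\kappa}\to L^2$ bounded. Thus

$$(z-\mathcal B)^{-1}=Q'-(z-\mathcal B)^{-1}S'$$

has the same form as $\mathcal B$. It follows that

$$(z-B)^{-1}=W(z-\mathcal B)^{-1}W^*+z^{-1}(I-WW^*)$$

has bounded row sums. The spectral radius of $B$ on $\ell^\infty$ is therefore at most $\|\mathcal B\|$, and (9) follows. $\square$

## 3 Support estimate for thresholded iterations

In this section $v^\dagger\in\ell^2$ and $e^k=v^k-v^\dagger$. We put $\mathcal E(\tau)=\|\min(|v^\dagger_\lambda|,\tau)\|_2$.

**Lemma 3.1** *If $v\in P_\tau(v^\dagger+b+\zeta)$ and $\|\zeta\|_\infty\le\varepsilon\tau$ with $\varepsilon\le1/4$, then*

$$\|v-v^\dagger\|_2\le(1-2\varepsilon)^{-1}\|b\|_2+2\mathcal E(\tau).$$

*Proof* Put $e=v-v^\dagger$. If $v_\lambda=0$, then $|e_\lambda|=|v^\dagger_\lambda|\le|b_\lambda|+2\tau$. If $v_\lambda\ne0$ and $|v_\lambda^\dagger|>\tau/2$, then $|e_\lambda|\le|b_\lambda|+\varepsilon\tau$. In both cases, $|e_\lambda|\le|b_\lambda|+2\min(|v^\dagger_\lambda|,\tau)$. In the remaining case, $|e_\lambda|=|b_\lambda+\zeta_\lambda|\ge\tau/2$, and so $|e_\lambda|\le|b_\lambda|+2\varepsilon|e_\lambda|$. $\square$

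The next theorem is the central step. A false coefficient is at least as large as the threshold, so small additive errors are also small relative errors. The false coefficients therefore obey an exact linear recursion that is contractive and has finite range. By Lemma 2.1, coarse levels cannot supply enough input to overcome the contraction.

**Theorem 3.1** *Let $B$ be a symmetric local matrix, let $\|B\|_2<q\le1$, and let $M\ge1$. There are $\varepsilon,m,C>0$, depending only on $B,q,M$ and the frame, with the following property.*

*Let $0<q\tau_k\le\tau_{k+1}\le\tau_k$ and $v^0\in\ell^2$. Suppose that*

$$v^{k+1}\in P_{\tau_{k+1}}(v^\dagger+Be^k+\zeta^k),\qquad\|\zeta^k\|_\infty\le\varepsilon\tau_{k+1} \tag{10}$$

*for $k<n$, and that $\|e^k\|_\infty\le M\tau_k$ for $k\le n$. If $v^0=0$, or if $n\ge C\log(2+\|v^0\|_2/\tau_0)$, then $v^n$ satisfies the oracle estimates with $\tau=\tau_n$.*

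*Proof* *Step 1: a linear recursion.* Choose $\eta\in(0,1)$ such that

$$\vartheta:=\frac{\|B\|_2+\eta}{(1-\eta)q}<1.$$

Choose $R$ with $\|B-B_R\|_\infty\le\eta q/(2M)$. By symmetry and Schur's test, $\|B_R\|_2\le\|B\|_2+\eta$. Choose $\varepsilon$ with $\varepsilon(2+\|B\|_\infty/q)\le\eta/2$. Define

$$\Gamma_k=\{\lambda:|v^\dagger_\lambda|>\varepsilon\tau_k\},\qquad f^k=\tau_k^{-1}v^k1_{\Gamma_k^c},\qquad g^k=\tau_k^{-1}e^k1_{\Gamma_k}.$$

The sets $\Gamma_k$ are finite and increasing. We have $\|f^k\|_\infty\le2M$, $\|g^k\|_\infty\le M$ and

$$Be^k=\tau_kB_R(f^k+g^k)+(B-B_R)e^k-B_R(v^\dagger1_{\Gamma_k^c}).$$

Suppose that $f^{k+1}_\lambda\ne0$. Then this entry was kept in (10), $|f^{k+1}_\lambda|\ge1$, and $|v^\dagger_\lambda|\le\varepsilon\tau_{k+1}$. Hence

$$\Big|f^{k+1}_\lambda-\frac{\tau_k}{\tau_{k+1}}\big(B_R(f^k+g^k)\big)_\lambda\Big|\le2\varepsilon+\frac{M\|B-B_R\|_\infty+\varepsilon\|B\|_\infty}{q}\le\eta|f^{k+1}_\lambda|.$$

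It follows that $(1-\eta)q|f^{k+1}_\lambda|\le|(B_R(f^k+g^k))_\lambda|$ for every $\lambda$. Thus

$$f^{k+1}=G_k(f^k+g^k),\qquad\|G_k\|_2\le\vartheta, \tag{11}$$

where $G_k$ is a diagonal matrix times $B_R$. In particular, $G_k$ connects only $R$-neighbours.

*Step 2: separation of the sources.* Let $m\ge R$ be an integer to be chosen. Fix $J$ and put $J_0=J-m$. If $J_0>0$, let $\Pi$ restrict sequences to the levels $\ge J_0+R$, and let $\Pi'$ restrict them to the levels in $[J_0,J_0+R)$. If $J_0\le0$, let $\Pi=I$ and $\Pi'=0$. In both cases, $\Pi G_k=\Pi G_k(\Pi+\Pi')$.

With $U_k=(\Pi G_{n-1})\cdots(\Pi G_k)$, iteration of (11) gives

$$\Pi f^n=U_0\Pi f^0+\sum_{k<n}U_k\Pi'f^k+\sum_{k<n}U_k(\Pi+\Pi')g^k. \tag{12}$$

The first term has norm at most $\vartheta^n\|v^0\|_2/\tau_0$. By hypothesis, this is at most $1/4$ if $C$ is large.

Consider the second term at an index with $|\lambda|\ge J$, and put $l=n-k$. Row $\lambda$ of $U_k$ has $\ell^2$-norm at most $\vartheta^l$. It is supported on endpoints of paths of $l$ steps that stay at levels $\ge J_0$. Such a path can reach a level below $J_0+R$ only if $l>m/R-1$. By Lemma 2.1 and the Cauchy–Schwarz inequality, the second term at $\lambda$ has modulus at most

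$$2M\sum_{l>m/R-1}\vartheta^l\,(C_Rl^{d+3})^{1/2}.$$

Fix $m$ so that this is at most $1/4$.

At every index with $|\lambda|\ge J$ and $f^n_\lambda\ne0$, the third term of (12) must now have modulus at least $1/2$. Its $\ell^2$-norm is at most

$$\frac M{1-\vartheta}\,\big(\#\{\lambda\in\Gamma_n:|\lambda|\ge J-m\}\big)^{1/2}.$$

Chebyshev's inequality bounds the number of these indices. Adding the indices of $\Gamma_n$ with level at least $J$ gives (3).

*Step 3: the error.* Take $C$ in (3) to be an integer, and order both $\operatorname{supp}v^n$ and $\Gamma_n$ by decreasing level. Send the $i$th element of the first set to the $\lceil i/C\rceil$th element of the second. By (3), this map is defined and lowers levels by at most $m$. It is at most $C$-to-one.

On $\operatorname{supp}v^n$ we have $|e^n_\lambda|\le M\tau_n$, while $\min(|v^\dagger_\lambda|,\tau_n)\ge\varepsilon\tau_n$ on $\Gamma_n$. This proves (4) for the part of the error on the support. Off the support, $|e^n_\lambda|=|v^\dagger_\lambda|\le M\min(|v^\dagger_\lambda|,\tau_n)$. $\square$

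Thresholding changes each entry by at most the threshold. If (9) holds, then (10) therefore implies

$$\|e^n\|_\infty\le C_1\theta^n\|e^0\|_\infty+2C_1\sum_{k=1}^n\theta^{n-k}\tau_k. \tag{13}$$

**Corollary 3.1** *Let $B$ be symmetric and local, with $\|B\|_2<1$, and let (9) hold with $\theta<1$. There are $\varepsilon,m,C$ with the following property. If $v^0\in\ell^2$ and (10) holds for all $k$ with $\tau_k=\tau$, then $v^n$ satisfies the oracle estimates for all*

$$n\ge C\log\big(2+(\|v^0\|_2+\|v^\dagger\|_2)/\tau\big).$$

*Proof* Put $M=1+2C_1/(1-\theta)$. By (13), $\|e^k\|_\infty\le M\tau$ for all $k\ge k_1$, where $k_1=O(\log(2+\|e^0\|_2/\tau))$. For small $\varepsilon$, Lemma 3.1 gives $\|v^{k_1}\|_2\le C(\|v^0\|_2+\|v^\dagger\|_2)$. Apply Theorem 3.1 from time $k_1$, with $q=1$. $\square$

## 4 Proximal method for linear problems

**Assumption 1** *The operator $K:L^2(\mathbb T^d)\to Y$ is linear, bounded and injective. Its normal operator $N=K^*K$ is an elliptic pseudodifferential operator of order $-2\nu$.*

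Under this assumption, $E^\nu NE^\nu$ is nonnegative and elliptic. Its kernel consists of smooth functions and is therefore trivial. So $K$ extends to $H$, and $\|Ku\|_Y\asymp\|u\|$. Define $\mathcal N:H\to H$ by $\langle\mathcal Nu,u'\rangle=(Nu,u')$. Then $L=\|\mathcal N\|$ is the Lipschitz constant of $\nabla F$.

We measure the noise by

$$\delta_*=\sup_\lambda|\langle y^\delta-y,K\varphi_\lambda\rangle_Y|\le\sqrt L\,\delta.$$

For $s>L/2$, the symmetric matrix $B=T(I-\mathcal N/s)T^*$ satisfies $\|B\|_2<1$. For $u=T^*v$,

$$T\Big(u-\frac1s\nabla F(u)\Big)=v^\dagger+B(v-v^\dagger)+\zeta,\qquad\|\zeta\|_\infty=\delta_*/s. \tag{14}$$

The constants in Theorems 4.1–4.3 depend only on $K$, $s$ and the frame.

**Theorem 4.1 (Iterates)** *Let Assumption 1 hold, let $s>L/2$, and use the standard scaling. There are $c,C>0$ with the following property. If $u^\dagger,u^0\in H$ and $\delta_*\le c\tau$, then every iterate $u^n$ of (1) with*

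$$n\ge C\log\big(2+(\|u^0\|+\|u^\dagger\|)/\tau\big)$$

*satisfies the oracle estimates.*

*Proof* We have $B=W(I-s^{-1}E^\nu NE^\nu)W^*$. Apply Lemma 2.3, (14) and Corollary 3.1 with $v^0=Tu^0$. $\square$

Thus the error bound is never lost by stopping late. The theorem includes the range $L/2<s\le L$, and it does not require the iterates to converge.

**Theorem 4.2 (Stationary points)** *Let Assumption 1 hold, let $s>L/2$, and use either scaling. There is $c>0$ with the following property. Let $u^\dagger\in H$ and $\delta_*\le c\tau$. If one step of (1) leads from $u'$ to $u$ and $\|u-u'\|\le c\tau$, then $u$ satisfies the oracle estimates. In particular, every stationary point does.*

*Proof* We have $(I-B)^{-1}=sT\mathcal N^{-1}T^*+I-TT^*$. In the two scalings, the entries of $T\mathcal N^{\pm1}T^*$ are

$$(E^{\pm\nu}N^{\pm1}E^{\pm\nu}\psi_\mu,\psi_\lambda)\qquad\text{and}\qquad2^{\pm\nu(|\lambda|+|\mu|)}(N^{\pm1}\psi_\mu,\psi_\lambda).$$

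By Lemma 2.2, both $B$ and $(I-B)^{-1}$ are local.

Let $v$ be the sequence produced by the step, and put $e=v-v^\dagger$. By (14), $v\in P_\tau(v^\dagger+Be+\zeta')$, where $\|\zeta'\|_\infty\le\delta_*/s+\|u-u'\|$. For small $c$ this gives $\|(I-B)e\|_\infty\le2\tau$, and so $\|e\|_\infty\le2\|(I-B)^{-1}\|_\infty\tau$. Decrease $c$ if necessary, and apply Theorem 3.1 to the constant sequence $v^k=v$ with $n$ large. $\square$

**Lemma 4.1** *Let $u^k=T^*v^k$, and suppose that $F(u^k+h)\le F(u^k)+\langle\nabla F(u^k),h\rangle+\frac L2\|h\|^2$ for all $h$. Then*

$$\Theta(v^{k+1})\le\Theta(v^k)-\frac{s-L}2\|u^{k+1}-u^k\|^2.$$

*Proof* Put $z=u^k-\nabla F(u^k)/s$. The sequence $v^{k+1}$ minimizes $\frac s2\|v-Tz\|_2^2+\alpha\|v\|_0$, and

$$\|v-Tz\|_2^2=\|v-TT^*v\|_2^2+\|T^*v-z\|^2.$$

Compare with $v=v^k$ and use the hypothesis. $\square$

For $s>L$, the stopping test $\|u^{k+1}-u^k\|\le c\tau$ is therefore met within $O(1+\Theta(v^0)/\alpha)$ steps, in either scaling.

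**Theorem 4.3 (Regularization)** *Let Assumption 1 hold, let $s>L$, and use either scaling. There are $c,C>0$ such that the following statements hold.*

a) *For all $\alpha>0$ and all data, $\Theta$ has a minimizer, and $T^*v$ is stationary for every minimizer $v$. If the data converge in $Y$ with $\alpha$ fixed, any corresponding stationary points have a subsequence that converges in $L^2$ to a stationary point for the limit data.*

b) *If $u^\dagger\in L^2$, $\alpha\to0$ and $\delta\le c\sqrt\alpha$, then all stationary points converge to $u^\dagger$ in $L^2$.*

c) *For wavelets, let $u^\dagger\in L^2$ and $\delta\ge C\sqrt\alpha$. Then data with $\|y^\delta-y\|_Y\le\delta$ can be chosen so that all stationary points are arbitrarily far from $u^\dagger$ in $L^2$.*

*Proof* a) The quadratic part of $\Theta$ is convex, continuous and coercive on $\ell^2$, and $\|\cdot\|_0$ is weakly lower semicontinuous. So a minimizer exists. Lemma 4.1 gives stationarity.

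For stability, take as $u^\dagger\in H$ the least squares solution for the limit data. Then $\delta_*\to0$. By Theorem 4.2, the coefficient sequences are eventually bounded and supported in one finite set. A subsequence converges, and its limit is stationary because scalar thresholding has a closed graph.

b) Use (5) with $t=0$, (6) and dominated convergence.

c) Put $\gamma=\delta/\sqrt L$ and $y^\delta=K(u^\dagger+\gamma\varphi_\lambda)$. These are exact data for $u^\dagger+\gamma\varphi_\lambda$. Estimate (4) with $p=\infty$ and $\beta=0$ gives $|v_\lambda-v^\dagger_\lambda-\gamma|\le C'\tau$. If $\gamma\ge(C'+1)\tau$, then (6) gives $\|u-u^\dagger\|_{L^2}\ge c'2^{\nu|\lambda|}\tau$. Let $|\lambda|\to\infty$. $\square$

**Remark 4.1** The two-sided bound $\|Ku\|_Y\asymp\|u\|_{H^{-\nu}}$, which underlies the convex theory in [13], is not sufficient here. Take wavelets with the diagonal scaling and $Y=H$. For disjoint triples $\lambda_j,\lambda_j',\mu_j$, let

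$$K\varphi_{\mu_j}=\varphi_{\lambda_j}+\varphi_{\lambda'_j}+\tfrac12\varphi_{\mu_j},$$

and let $K$ fix the other basis functions. Let $u^\dagger=\sum_jt_j(\varphi_{\lambda_j}+\varphi_{\lambda_j'})$, with $t_j>0$ decreasing so fast that $u^\dagger$ is smooth. For exact data and $\alpha=t_j^2/2$, the minimizer on the $j$th triple is $\frac89t_j\varphi_{\mu_j}$. Its cost is $\frac{11}{18}t_j^2$, and every other support costs at least $t_j^2$. If the levels of the $\mu_j$ grow fast enough, the global minimizers diverge in $L^2$.

We next derive rates. A *cartoon* is a function of the class in [5], supported in the unit square and of class $C^2$ apart from a jump across a $C^2$ curve. We use the result of [5] that its planar curvelet coefficients lie in $\ell^p$ for every $p>2/3$.

**Corollary 4.1 (Rates)** *Let $u$ satisfy the oracle estimates with $\tau\le1$. Let $r>0$ and $\beta=r+\nu+d/2$. The constants below may depend on $u^\dagger$.*

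a) *For wavelets, if $u^\dagger\in B^r_{p,\infty}$ with $(2\nu+d)/\beta<p\le2$, then $\|u-u^\dagger\|_{L^2}\le C\tau^{r/\beta}$.*

b) *For wavelets, if $u^\dagger\in B^r_{\infty,\infty}$, then $\|u-u^\dagger\|_{L^\infty}\le C\tau^{r/\beta}$.*

c) *For curvelets, if $u^\dagger$ is a cartoon, then $\|u-u^\dagger\|_{L^2}\le C_\eta\tau^{2/(3+4\nu)-\eta}$ for every $\eta>0$.*

*Proof* a) By the wavelet characterization of Besov spaces, level $j$ contributes at most

$$C2^{(2\nu+d)j}\min(\tau^2,\tau^{2-p}2^{-p\beta j})$$

to (5) with $t=0$. Split the sum at $2^{\beta j}=1/\tau$.

b) Use (4) with $p=\infty$ and the weights $1$ and $2^{\beta|\lambda|}$. This gives $|v_\lambda-v^\dagger_\lambda|\le C\min(\tau,2^{-\beta|\lambda|})$. Level $j$ therefore contributes at most $C2^{(\nu+d/2)j}\min(\tau,2^{-\beta j})$ in $L^\infty$. Sum over $j$.

c) The functions $2^{\nu|\lambda|}E^{-\nu}\psi_\lambda$ are periodizations of planar functions whose windows satisfy (F). Each window meets boundedly many windows of the frame in [5], and conversely. Integration by parts bounds the scalar products between the two systems by $C_l(1+|A_i(x-x')|)^{-l}$, as in (8). So the change of system is bounded on $\ell^p$ for $p\le1$, which is the sparsity equivalence of [12]. Periodization is also bounded on these spaces.

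Hence $(2^{\nu|\lambda|}v^\dagger_\lambda)\in\ell^p$ for all $p>2/3$. Also $u^\dagger\in H^t$ for all $t<1/2$. By (5) and (6),

$$\|u-u^\dagger\|^2_{L^2}\le C(2^{\nu J}\tau)^{2-p}+C4^{-tJ}.$$

Choose $2^J\asymp\tau^{-4/(3+4\nu)}$, with $p$ close to $2/3$ and $t$ close to $1/2$. $\square$

For random noise, $\delta_*$ is much smaller than $\delta$.

**Lemma 4.2** *Let $\{f_\lambda\}\subset Y$ have Bessel bound $L$. Let $\Pi$ be an orthogonal projection of rank $n\ge2$ with $\|y-\Pi y\|_Y\le\sigma$. Let $y^\delta=\Pi y+\sigma\Xi$, where $\Xi$ is standard Gaussian in the range of $\Pi$. Then, with probability at least $1-2/n$,*

$$\sup_\lambda|\langle y^\delta-y,f_\lambda\rangle_Y|\le\sigma\sqrt L\,\big(1+2\sqrt{\log n}\big).$$

*Proof* The variances $\sigma_\lambda^2=\|\Pi f_\lambda\|_Y^2$ of $\langle\Xi,f_\lambda\rangle_Y$ satisfy $\sigma_\lambda^2\le L$ and $\sum_\lambda\sigma_\lambda^2\le nL$. For $t^2=4L\log n$ we have $e^{-t^2/(2\sigma_\lambda^2)}\le(\sigma_\lambda^2/L)n^{-2}$. Apply the union bound. $\square$

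Take $f_\lambda=K\varphi_\lambda$, and let $n$ be of the order of a power of $1/\sigma$. Then $\tau=C\sigma\sqrt{\log(1/\sigma)}$ is admissible, and this choice does not involve $r$ or $p$. The exponent in a) is the white noise minimax exponent of [8]. For $\nu=1/2$, c) gives the squared error $O(\sigma^{4/5-\eta})$ for every $\eta>0$, and $4/5$ is the optimal exponent for the Radon transform [4]. We do not claim that these exponents are optimal for worst-case noise in $Y$.

## 5 Threshold choice for nonlinear problems

We now use the standard scaling and write $|f|_t=\|WE^tf\|_\infty$. Thus $|u|_{-\nu}=\|Tu\|_\infty$ and $|f|_\nu=\sup_\lambda|(f,\varphi_\lambda)|$. The unknown $u$ is the deviation from a known background. Adjoints of $K'(u)$ refer to the $L^2$ pairing.

**Assumption 2** *For some $t_0\ge0$, the operator $K$ is Fréchet differentiable on a ball $U$ about zero in $H^{t_0}$. The derivative $K'(0)$ satisfies Assumption 1, with normal operator $N$. For $u,u'\in U$,*

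$$\big|K'(u)^*(K(u)-K(u'))-N(u-u')\big|_\nu\le C_K\big(\|u\|_{H^{t_0}}+\|u'\|_{H^{t_0}}\big)\,|u-u'|_{-\nu}. \tag{15}$$

**Remark 5.1** The index $t_0$ may be arbitrarily large, so (15) allows a quadratic remainder with any finite loss of derivatives. Indeed, (7) and interpolation give $\|h\|_{H^t}^2\le C\|h\|_{H^{2t+\nu+d}}|h|_{-\nu}$. Stefanov and Uhlmann [21] use interpolation in this way to prove stability estimates.

Let $L$ and $B$ belong to $K'(0)$ as in Section 4, and put

$$\delta_*=\sup_{u\in U}|K'(u)^*(y^\delta-y)|_\nu.$$

In (1), we read $T\nabla F(u)$ as the sequence $(F'(u)\varphi_\lambda)_\lambda$. We lower the threshold geometrically, as in homotopy methods [15]. No projection onto $U$ is needed.

**Theorem 5.1** *Let Assumption 2 hold, let $s>L/2$, and let $\|B\|_2<q<1$. There are $r_1,c>0$ with the following property. Suppose that*

$$\|u^\dagger\|_{H^{t_0}}\le r_1,\qquad\delta_*\le c\tau,\qquad\tau_0\ge\max(\tau,\|u^\dagger\|).$$

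*Put $\tau_k=\max(q^k\tau_0,\tau)$. Start (1) at $u^0=0$, and use the threshold $\tau_{k+1}$ to compute $v^{k+1}$. Then all iterates are defined and lie in $U$. Each $u^n$ satisfies the oracle estimates with threshold $\tau_n$, with constants depending only on $K,s,q$ and the frame.*

*Proof* Choose $\|B\|_2<\theta<q$, take $C_1$ from Lemma 2.3, and put $M=3C_1/(1-\theta/q)$. Take $\varepsilon,m,C$ from Theorem 3.1. By (5) and (6), the oracle estimates with these constants imply

$$\|u\|_{H^{t_0}}\le C_2\|u^\dagger\|_{H^{t_0}}. \tag{16}$$

Let $r_1$ be so small that $u^\dagger$ and all such $u$ belong to $U$.

We prove by induction that $\|e^n\|_\infty\le M\tau_n$ and that $v^n$ satisfies the oracle estimates. This is clear for $v^0=0$. Suppose that it holds for all $k<n$. By (15) and (16), the step from $v^k$ has the form (10), with

$$s\|\zeta^k\|_\infty\le\delta_*+C_K(C_2+1)r_1\|TT^*\|_\infty M\tau_k.$$

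The right side is at most $s\varepsilon\tau_{k+1}$ if $r_1$ and $c$ are small, independently of $n$. Since $\|e^0\|_\infty\le\tau_0$ and $\tau_k\le q^{k-n}\tau_n$, estimate (13) gives $\|e^n\|_\infty\le M\tau_n$. Theorem 3.1 now applies to $v^n$. In particular, $v^n$ has finite support and $u^n\in U$. $\square$

The final threshold is reached after $O(1+\log(\tau_0/\tau))$ steps, and Corollary 4.1 applies from then on.

## 6 Application to inverse source and coefficient problems

### 6.1 The Dirichlet source problem and the Radon transform

Let $\Omega$ be a bounded Lipschitz domain, rescaled so that its closure lies in the open unit cube. Let $a\in C^\infty(\Omega)$ be bounded above and below by positive constants. Let $K_0u=w$ solve

$$-\operatorname{div}(a\nabla w)=u\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega.$$

Known nonzero boundary values can be subtracted. Suppose that $u^\dagger$ is supported where a given real function $\chi\in C_c^\infty(\Omega)$ equals one. We include this information by using

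$$Ku=\big(K_0(\chi u),\,E^{-\nu}((1-\chi)u)\big)\in L^2(\Omega)\times L^2(\mathbb T^d), \tag{17}$$

with the data $(y^\delta,0)$.

**Lemma 6.1** *The operator (17) satisfies Assumption 1 with $\nu=2$. The same holds with $\nu=1/2$ if $K_0$ is the planar Radon transform, with values in $L^2(S^1\times\mathbb R)$.*

*Proof* For the source problem, $K_0^*K_0=K_0^2$ inverts the square of the differential operator in $\Omega$. By interior elliptic regularity, its kernel differs from that of a parametrix by a smooth function on $\Omega\times\Omega$. For the Radon transform, $K_0^*K_0$ is convolution with a positive multiple of $1/|x|$.

In both cases, $K^*K$ is pseudodifferential with principal symbol $\chi^2n_0+(1-\chi)^2|\xi|^{-2\nu}$, where $n_0>0$ is homogeneous of degree $-2\nu$. So it is elliptic. If $Ku=0$, then $\chi u=0$ and $(1-\chi)u=0$. $\square$

Section 4 thus answers the questions of [19] for the formulation (17), with smooth coefficients and interior sources. This class includes the discontinuous source in [19, Section 7.3].

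### 6.2 Identification of a reaction coefficient

From now on, $\mathcal L=-\operatorname{div}(a\nabla\cdot)+c_0$ acts on $\mathbb T^d$, with smooth positive $a$ and $c_0$. We put $G_b=(\mathcal L+b)^{-1}$, $Y=L^2$ and $\nu=2$.

**Lemma 6.2** *Let $f$ be smooth and positive. The operator $K(u)=w_u:=G_uf$ satisfies Assumption 2 for large $t_0$ and a small ball $U$. Moreover, $\delta_*\le C|y^\delta-y|_0$.*

*Proof* We have $K'(u)h=-G_u(w_uh)$ and $K(u)-K(u')=-G_u(w_{u'}(u-u'))$. Therefore

$$K'(u)^*(K(u)-K(u'))=w_uG_u^2\big(w_{u'}(u-u')\big).$$

The function $w_0$ is smooth and positive. So $N=w_0G_0^2w_0$ is elliptic of order $-4$ and injective.

Apply Lemma 2.2 to $E^te^{2\pi\mathrm in\cdot x}E^{-t}$. It shows that the norm of multiplication by $e^{2\pi\mathrm in\cdot x}$ with respect to $|\cdot|_t$ grows at most polynomially in $n$. For large $t_0$ we obtain

$$|bh|_t\le C\|b\|_{H^{t_0}}|h|_t\qquad(t=-2,0,2).$$

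Lemma 2.2 also gives $|G_0h|_{t+2}\le C|h|_t$ and $|G_0h|_t\le C|h|_t$. The Neumann series $G_u=\sum_k(-G_0u)^kG_0$ now yields

$$|(G_u-G_0)h|_{t+2}\le C\|u\|_{H^{t_0}}|h|_t\quad(t=-2,0),\qquad\|w_u-w_0\|_{H^{t_0}}\le C\|u\|_{H^{t_0}}.$$

These bounds imply (15) and the estimate for $\delta_*$. $\square$

For Gaussian noise, $|y^\delta-y|_0$ is bounded by Lemma 4.2 with $f_\lambda=\psi_\lambda$.

### 6.3 A semilinear source problem

Let $d\le3$. Let $g\in C^3(\mathbb R)$ be nondecreasing, with $g'$ and $g''$ bounded. For $u\in L^2$, define $K(u)=w\in H^2$ as the solution of

$$\mathcal Lw+g(w)=u.$$

The next theorem requires neither smallness nor smoothness of the source. It applies to all stationary points, although $F$ need not be convex.

**Theorem 6.1** *Let $u^\dagger\in L^2$ and use the standard scaling. There is $L>0$ such that, for every $s>L$, there are $c,C>0$ with the following property. Suppose that*

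$$\tau\le c,\qquad|y^\delta-y|_0\le c\tau,\qquad\|y^\delta-y\|_{L^2}\le1.$$

*Then every stationary point satisfies the oracle estimates. So does every iterate $u^n$ of (1) with $u^0=0$ and $n\ge C\log(1/\tau)$. All constants may depend on $u^\dagger$, but not on $\tau$ or the noise.*

*Proof* *Step 1: the forward operator.* For $0\le b\le\sup g'$, the operators $G_b$ are isomorphisms $L^2\to H^2$ with uniform bounds. By duality, the same is true from $H=H^{-2}$ to $L^2$. We have $K(u)-K(u')=G_{\bar b}(u-u')$, where $\bar b$ is a difference quotient of $g$. So $K$ extends to a bi-Lipschitz map $H\to L^2$. Let $L_0$ be its Lipschitz constant.

Since $L^1\subset H^{-2}$, the resolvent identity gives $\|G_b-G_{b'}\|_{H\to L^2}\le C\|b-b'\|_{L^2}$. Hence $K$ is Fréchet differentiable with $K'(u)=G_{g'(K(u))}$, and $K'$ has a Lipschitz constant $L_1$. Put

$$L=L_0^2+L_1\big(\|K(0)-y\|_{L^2}+1\big).$$

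The hypothesis of Lemma 4.1 holds whenever $F(u^k)\le F(0)$. By induction, it holds along the iteration started at $v^0=0$.

Write $G_b=G_0-G_bbG_0$. Lemma 2.2 and (7) give $|G_bh|_2\le C|h|_0$, uniformly in $b$. The noise therefore changes each entry of $T\nabla F(u)$ by at most $Cc\tau$. By (7), we also have $v^\dagger\in\ell^1$.

*Step 2: small steps occur only near the solution.* Suppose that one step leads from $u'$ to $u=T^*v$. Put $\eta=\|u-u'\|$ and $e=v-v^\dagger$. We claim that

$$\|e\|_2^2\le C(\eta^2+\tau). \tag{18}$$

Let $\Delta=K(u')-y$, $b'=g'(K(u'))$, $p=G_{b'}\Delta$ and $\pi=WE^2p$. Then $T\nabla F(u')=\pi-\zeta$ with $\|\zeta\|_\infty\le Cc\tau$. The sequence deleted by thresholding is

$$h=T(u'-u)-(I-TT^*)v-(\pi-\zeta)/s. \tag{19}$$

It satisfies $\|h\|_\infty\le\tau$ and $h_\lambda v_\lambda=0$. Applying $TT^*$ gives $\pi=sT(u'-u)+\zeta-sTT^*h$. By (6) and (7),

$$\|p\|_{L^2}\le C(\eta+\tau).$$

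Now pair (19) with $e$. Since $\sum_\lambda h_\lambda e_\lambda\ge-\tau\|v^\dagger\|_1$, we obtain

$$\|(I-TT^*)e\|_2^2+\frac1s(p,u-u^\dagger)\le\tau\|v^\dagger\|_1+\eta\|e\|_2+Cc\tau\|e\|_1. \tag{20}$$

Writing $u'-u^\dagger=(\mathcal L+\bar b)\Delta$ gives

$$(p,u-u^\dagger)=\|\Delta\|_{L^2}^2+((\bar b-b')p,\Delta)+(p,u-u')\ge\tfrac12\|\Delta\|_{L^2}^2-C(\eta+\tau)^2.$$

The map $K$ is bi-Lipschitz, and $\|e\|_2^2=\|(I-TT^*)e\|_2^2+\|u-u^\dagger\|^2$. So the left side of (20) is at least $c_1\|e\|_2^2-C(\eta+\tau)^2$ for some $c_1>0$.

For each $\lambda$, either $|e_\lambda|\ge\tau/2$ or $|e_\lambda|\le|v^\dagger_\lambda|$. Hence $\tau\|e\|_1\le2\|e\|_2^2+\tau\|v^\dagger\|_1$. For small $c$, (18) follows.

*Step 3: the linearization.* The function $b=g'(K(u^\dagger))$ belongs to $H^2$. This space is an algebra, so multiplication by $b$ is bounded on $H^{-2}$. Thus $S_0=G_bbG_0$ maps $H^{-4}$ to $L^2$ and $H^{-2}$ to $H^2$. Consequently,

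$$G_b^2-G_0^2=-G_bS_0-S_0G_0$$

maps $H^{-4}$ to $H^2$. Lemma 2.3 therefore applies to $\mathcal B=I-s^{-1}E^2G_b^2E^2$ with $\kappa=2$. This operator is self-adjoint and has norm less than one. So its matrix $B$ satisfies the hypotheses of Corollary 3.1.

*Step 4: conclusion.* The iteration has the form

$$v^{k+1}\in P_\tau(v^\dagger+Be^k+r^k+\zeta^k),\qquad\|r^k\|_2\le C\|e^k\|_2^2,\qquad\|\zeta^k\|_\infty\le Cc\tau.$$

By Lemma 3.1, there are $r_0>0$ and $\vartheta<1$ such that, for small $c$,

$$\|e^k\|_2\le r_0\quad\Longrightarrow\quad\|e^{k+1}\|_2\le\vartheta\|e^k\|_2+2\mathcal E(\tau)\le r_0.$$

By Lemma 4.1 and (18), the iterates enter this ball after a number of steps bounded independently of $\tau$. After $O(\log(1/\tau))$ further steps, $\|e^k\|_2\le C(\mathcal E(\tau)+\tau)$.

Since $v^\dagger\in\ell^1$, dominated convergence gives $\mathcal E(\tau)^2=o(\tau)$. So $\|r^k+\zeta^k\|_\infty\le\varepsilon\tau$ from then on, provided $c$ is small. Corollary 3.1 proves the claim for the iterates.

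A stationary point lies in the same ball by (18) with $\eta=0$. Apply the argument to the corresponding constant sequence. $\square$

## 7 Conclusion and future work

For injective operators with an elliptic pseudodifferential normal operator, the $l_0$-penalty regularizes on its own with the wavelets and curvelets considered here. It is not necessary to find a global minimizer. Every stationary point satisfies the oracle estimates, and in the standard scaling the proximal method reaches them in logarithmically many steps. Both facts rest on (3), which charges every false coefficient to a significant true coefficient of comparable or finer scale.

Several questions remain. Our proofs need a smooth diffusion coefficient and do not treat sources that reach the boundary. The logarithmic iteration bound is not proved for the diagonal scaling. Theorem 5.1 is local and may require considerable smoothness. Finally, the constant relating the threshold to the noise level is not explicit, so a data-driven choice of $\tau$ would be useful.
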